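\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rmk}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle\!\langle #1,#2\rangle\!\rangle}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bG}{\mathbf G}
\newcommand{\bH}{\mathbf H}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bR}{\mathbf R}
\newcommand{\bS}{\mathbf S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}

\title{\bf Indefinite mean-field linear-quadratic control with jump diffusion: a short proof of the equivalent cost functional theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad This paper gives a short proof of a theorem of Wang and Wang on finite-horizon mean-field linear-quadratic control with jumps and bounded deterministic coefficients. The theorem assumes that the weights, which may be indefinite, satisfy the standard definiteness condition after a shift by two matrix functions. It concludes that the Riccati equations and the stochastic Hamiltonian system are uniquely solvable and that the optimal control is a state feedback. In our proof, one completion of squares traps the local Riccati solution between the shift and a constant. This gives global existence and optimality together. A substitution then reduces the Hamiltonian system to a linear backward equation with zero data. We use no result on the definite problem and no existence theorem for backward stochastic equations. The shift need only be absolutely continuous.

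\section{Introduction}

In a mean-field linear-quadratic (LQ) problem, the expectations of the state and the control enter both the dynamics and the cost. Yong \cite{Yong} solved the problem with definite weights by means of two Riccati equations, and Sun \cite{Sun} treated uniformly convex costs. Tang and Meng \cite{TM} added Poisson jumps to the definite problem. We call the model with jumps the MF-LQJ problem.

Chen et al.\ \cite{CLZ} observed that a stochastic LQ problem may be solvable even if the control weight is indefinite. Without mean-field terms, solvability of the Riccati equation was related to linear matrix inequalities by Ait Rami et al.\ \cite{ACMZ} and to subsolutions by Du \cite{Du}. Dragan et al.\ \cite{DFHM} developed comparison theorems for such equations. Yu \cite{Yu} and Huang and Yu \cite{HY} replaced the cost by an equivalent definite one, and Li et al.\ \cite{LLY} carried this idea to mean-field diffusions. More recent work includes \cite{GWW,LWZ} on regime switching, \cite{DWXZ} on jumps with random coefficients, and \cite{WY}, where an operator Riccati equation is solved by policy iteration.

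Our subject is the main theorem of Wang and Wang \cite[Theorem 4.1]{WW}. It solves the MF-LQJ problem with bounded deterministic coefficients, provided that a shift by two matrix functions $H,K$ makes the weights definite in the sense of Assumption (S) below. The proof in \cite{WW} shifts the cost, removes the cross terms by a second transformation, and invokes \cite{TM}. That paper uses convex minimization, an adjoint backward equation and a decoupling argument, and it refers to \cite{Yong} for the solvability of the Riccati equations. The proof in \cite{LLY}, for the case without jumps, also starts from the definite problem. It quotes an existence theorem for the Hamiltonian system, as well as the Riccati theorem of \cite[Chapter 6]{YZ}, which rests on quasi-linearization.

We argue directly. Regard the two Riccati equations as one ordinary differential equation for a pair $\bP=(P,\Pi)$, and put $\bH=(H,K)$. Let $J(s,\xi;u)$ be the cost when the state starts from a random vector $\xi$ at time $s$. As long as the local solution exists, completion of squares gives
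\[
\ip{\bH_s\xi}{\xi}\le \min_u 2J(s,\xi;u)=\ip{\bP_s\xi}{\xi}\le 2J(s,\xi;0)\le c\|\xi\|^2 .
\]
So the solution stays bounded, and the matrices inverted in the equations stay uniformly positive. The resulting proof differs from those in \cite{WW,LLY} in four respects. (i) The definite problem is a special case rather than a prerequisite, and the cross terms are never removed. (ii) The identity that verifies optimality also solves both Riccati equations, so neither quasi-linearization nor a comparison theorem is needed. (iii) Existence and uniqueness for the Hamiltonian system follow from one substitution and Gronwall's inequality, without a maximum principle or an existence theorem for backward equations. (iv) The functions $H,K$ may be absolutely continuous instead of continuously differentiable.

The individual devices are known, and our contribution is to combine them so that the definite theory drops out. Continuing a Riccati solution by bounding the optimal cost goes back to Kalman \cite{Kalman}; see \cite{Drissi,SunGame} for continuation arguments in stochastic problems. Without mean-field terms and jumps, the lower bound on the cost by a subsolution is \cite[Lemma 4.6]{Du}. The splitting into mean and fluctuation is from \cite{Yong}, and its block and operator forms appear in \cite{LLY,WY}. Squares are completed in the mean-field setting in \cite{LLY}. The substitution in (iii) is the one in \cite[Lemma 4.1]{WW}, which we make with $(P,\Pi)$ in place of $(H,K)$. Everything we need is proved below, except for three textbook facts stated in Section 3.

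Section 2 sets up the problem and the notation. Section 3 completes the square, and Section 4 proves the theorem and its converse. Section 5 contains two examples, and Section 6 concludes.

\section{Problem formulation}

Fix $T>0$, and let $\mathbb S^n$ be the space of symmetric $n\times n$ matrices with its usual order. Let $W$ be a one-dimensional Brownian motion. Let $N$ be an independent Poisson random measure on $\R_+\times\Theta$, where $\Theta\subseteq\R\setminus\{0\}$, with $\sigma$-finite characteristic measure $\nu$. Put $\widetilde N(dt,d\theta)=N(dt,d\theta)-\nu(d\theta)dt$, and let $\mathbb F=\{\mathcal F_t\}$ be the augmented filtration of $W$ and $N$.

We write $S^2_{\mathbb F}$ for the adapted c\`adl\`ag processes with $\E\sup_t|X_t|^2<\infty$. We write $L^2_{\mathbb F}$ and $L^2_{\mathbb F,\nu}$ for the predictable processes that are square integrable for $dt\,d\mathbb P$ and $\nu(d\theta)\,dt\,d\mathbb P$, respectively, identified when equal almost everywhere. The set $\mathcal U[s,T]$ of admissible controls is the space $L^2_{\mathbb F}$ of $\R^m$-valued processes on $[s,T]$. Time arguments are usually suppressed, and $X_-$ denotes the left limit. Since $X_-=X$ almost everywhere for $dt\,d\mathbb P$, the distinction matters only for predictability.

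The state equation is
\begin{equation}\label{state}
\left\{\begin{aligned}
dX={}&\big(AX+\bar A\E[X]+Bu+\bar B\E[u]\big)dt+\big(CX+\bar C\E[X]+Du+\bar D\E[u]\big)dW\\
&+\int_\Theta\big(E_\theta X_-+\bar E_\theta\E[X_-]+F_\theta u+\bar F_\theta\E[u]\big)\widetilde N(dt,d\theta),\\
X_0={}&x\in\R^n,
\end{aligned}\right.
\end{equation}
and the cost functional is
\begin{equation}\label{cost}
\begin{aligned}
J[u]=\frac12\E\Big\{&\langle GX_T,X_T\rangle+\langle\bar G\E[X_T],\E[X_T]\rangle
+\int_0^T\big(\langle QX,X\rangle+2\langle Su,X\rangle+\langle Ru,u\rangle\big)dt\\
&+\int_0^T\big(\langle\bar Q\E[X],\E[X]\rangle+2\langle\bar S\E[u],\E[X]\rangle+\langle\bar R\E[u],\E[u]\rangle\big)dt\Big\}.
\end{aligned}
\end{equation}
{\it\textbf{Problem MF}}: Given $x\in\R^n$, minimize $J[u]$ over $u\in\mathcal U[0,T]$.

\medskip
All data are deterministic, measurable matrix functions of compatible sizes. As in \cite{WW}, we always assume the following.

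\smallskip
\noindent(H1) $A,\bar A,B,\bar B,C,\bar C,D,\bar D$ and $\int_\Theta(|E_\theta|^2+|\bar E_\theta|^2+|F_\theta|^2+|\bar F_\theta|^2)\nu(d\theta)$ are bounded on $[0,T]$.

\noindent(H2) $Q,\bar Q,S,\bar S,R,\bar R$ are bounded on $[0,T]$, and $Q,\bar Q,R,\bar R,G,\bar G$ are symmetric.

\medskip
\noindent{\bf Pairs of matrices.} For square-integrable random vectors, put $\ip{\xi}{\eta}=\E\langle\xi,\eta\rangle$ and $\|\xi\|^2=\E|\xi|^2$. A pair of matrices $\mathbf L=(L^0,L^1)$ acts on such vectors by
\[
\mathbf L\xi=L^0(\xi-\E[\xi])+L^1\E[\xi].
\]
Centered vectors are orthogonal to constants. Hence sums, products, inverses and adjoints (written $\top$) of pairs are computed componentwise. Inequalities between pairs are also meant componentwise, and $\mathbf L\ge0$ implies $\ip{\mathbf L\xi}{\xi}\ge0$. A single matrix $L$ acts as $(L,L)$. To the coefficient $A$ we attach the pair $\bA=(A^0,A^1)=(A,A+\bar A)$, so that $\bA\xi=A\xi+\bar A\E[\xi]$. We do the same for all other coefficients and weights.

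To treat both noises together, we regard $\zeta=(Z,r)\in L^2_{\mathbb F}\times L^2_{\mathbb F,\nu}$ as a process in the Hilbert space $\R^n\times L^2(\nu;\R^n)$, and write
\[
\zeta\,dM=Z\,dW+\int_\Theta r_\theta\widetilde N(dt,d\theta),\qquad
\cC\xi=(\mathbf C\xi,\mathbf E_{\cdot}\xi),\qquad \cD u=(\mathbf Du,\mathbf F_{\cdot}u).
\]
By (H1), the operators $\cC,\cD$ are bounded uniformly in $t$. We have
\[
\cC^\top\zeta=\mathbf C^\top Z+\int_\Theta\mathbf E_\theta^\top r_\theta\,\nu(d\theta),\qquad
\cC^\top H\cD=\mathbf C^\top H\mathbf D+\int_\Theta\mathbf E_\theta^\top H\mathbf F_\theta\,\nu(d\theta)\quad(H\in\mathbb S^n),
\]
and similarly for the other combinations. In particular, $\cC^\top H\cD$ is again a pair of matrices.

In this notation, the stochastic Hamiltonian system of Problem MF is
\begin{equation}\label{ham}
\left\{\begin{aligned}
&dX=(\bA X+\bB u)dt+(\cC X_-+\cD u)dM,&&X_0=x,\\
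&dY=-(\bA^\top Y+\cC^\top\zeta+\bQ X+\bS u)dt+\zeta\,dM,&&Y_T=\bG X_T,\\
&\bR u+\bS^\top X_-+\bB^\top Y_-+\cD^\top\zeta=0.
\end{aligned}\right.
\end{equation}
Its first line is \eqref{state}. The unknowns are $X,Y\in S^2_{\mathbb F}$, $u\in\mathcal U[0,T]$ and $\zeta=(Z,r)\in L^2_{\mathbb F}\times L^2_{\mathbb F,\nu}$.

\medskip
\noindent{\bf Shifted weights.} Let $\Phi$ be the set of absolutely continuous functions $[0,T]\to\mathbb S^n$. For $\bH=(H,K)\in\Phi^2$, define
\begin{equation}\label{shift}
\begin{gathered}
\bQ_{\bH}=\bQ+\dot{\bH}+\bH\bA+\bA^\top\bH+\cC^\top H\cC,\\
\bS_{\bH}=\bS+\bH\bB+\cC^\top H\cD,\qquad \bR_{\bH}=\bR+\cD^\top H\cD .
\end{gathered}
\end{equation}
Only the first component $H$ occurs in the noise terms. Where $\bR_{\bH}$ is invertible, put
\[
\Gamma_{\bH}=-\bR_{\bH}^{-1}\bS_{\bH}^\top,\qquad \Lambda_{\bH}=\bQ_{\bH}-\bS_{\bH}\bR_{\bH}^{-1}\bS_{\bH}^\top .
\]
The pairs \eqref{shift} and $\bG-\bH_T$ are the weights of the equivalent cost functional $J^{HK}$ of \cite{WW}. The definiteness condition imposed on them there reads as follows.

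\medskip
\noindent{\it\textbf{Assumption (S) for $\bH$}}: For some $\alpha>0$,
\[
\bR_{\bH}\ge\alpha I\ \text{ and }\ \Lambda_{\bH}\ge0\ \text{ a.e.\ on }[0,T],\qquad \bH_T\le\bG .
\]

The Riccati equations for $\bP=(P^0,P^1)=(P,\Pi)$ are
\begin{equation}\label{ric}
\Lambda_{\bP}=0,\qquad \bP_T=\bG .
\end{equation}
Writing $\bR_{\bP}=(\Sigma_0,\Sigma_1)$ and $\bS_{\bP}=(\Xi_0,\Xi_1)$, they read, for $i=0,1$,
\begin{gather*}
\dot P^i+P^iA^i+A^{i\top}P^i+C^{i\top}PC^i+\int_\Theta E_\theta^{i\top}PE_\theta^i\,\nu(d\theta)+Q^i-\Xi_i\Sigma_i^{-1}\Xi_i^\top=0,\qquad P^i_T=G^i,\\
\Sigma_i=R^i+D^{i\top}PD^i+\int_\Theta F_\theta^{i\top}PF_\theta^i\,\nu(d\theta),\\
\Xi_i=S^i+P^iB^i+C^{i\top}PD^i+\int_\Theta E_\theta^{i\top}PF_\theta^i\,\nu(d\theta).
\end{gather*}
A solution is a pair $\bP\in\Phi^2$ with $\bP_T=\bG$ such that, almost everywhere, $\Sigma_0,\Sigma_1$ are invertible and $\Lambda_{\bP}=0$. No sign condition is part of this definition.

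\section{Completion of squares}

We use three standard facts. See \cite{Situ} for the stochastic calculus and \cite[Section I.5]{Hale} for (F3). The letter $c$ denotes constants that may change from line to line.

\smallskip
\noindent(F1) {\it Linear state equations.} Let $s\in[0,T]$, let $\xi$ be square integrable and $\mathcal F_s$-measurable, and let $u\in\mathcal U[s,T]$. Under (H1), the state equation on $[s,T]$ with $X_s=\xi$ has a unique solution in $S^2_{\mathbb F}$. It satisfies $\E\sup_t|X_t|^2\le c(\|\xi\|^2+\int_s^T\|u\|^2dt)$, with $c$ independent of $s,\xi,u$. (The mean solves a linear ordinary differential equation. Once it is inserted, this is the usual theorem for Lipschitz coefficients.)

\smallskip
\noindent(F2) {\it It\^o's product rule.} Let $X,X'\in S^2_{\mathbb F}$ satisfy $dX=b\,dt+\sigma\,dM$ and $dX'=b'dt+\sigma'dM$, with $\|b\|,\|b'\|,\|\sigma\|^2,\|\sigma'\|^2$ integrable in time. Then
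\[
\ip{X_T}{X'_T}-\ip{X_s}{X'_s}=\int_s^T\big(\ip{b}{X'}+\ip{X}{b'}+\ip{\sigma}{\sigma'}\big)dt .
\]

\noindent(F3) {\it Maximal solutions.} Let $\mathcal O$ be relatively open in $[0,T]\times\R^d$, and let $(T,g)\in\mathcal O$. Let $f:\mathcal O\to\R^d$ be measurable in $t$. Suppose that $f(t,p)$ is locally bounded and locally Lipschitz in $p$, uniformly for $t$ outside a null set. Then $\dot p=f(t,p)$, $p_T=g$, has a unique maximal locally absolutely continuous solution with graph in $\mathcal O$. Either it is defined on $[0,T]$, or it is defined on some $(\tau,T]$ with $\tau\ge0$ and its graph lies in no compact subset of $\mathcal O$.

\smallskip
For $s,\xi,u,X$ as in (F1), define
\[
2J(s,\xi;u)=\ip{\bG X_T}{X_T}+\int_s^T\big(\ip{\bQ X}{X}+2\ip{\bS u}{X}+\ip{\bR u}{u}\big)dt ,
\]
so that $J[u]=J(0,x;u)$. We write $b=\bA X+\bB u$ and $\sigma=\cC X_-+\cD u$.

\begin{lem}\label{square}
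Let $\bH=(H,K)$ be symmetric and absolutely continuous on $[s,T]$, with $\bR_{\bH}\ge\delta I$ a.e.\ for some $\delta>0$. Then, for all $\xi$ and $u$, and with $v=u-\Gamma_{\bH}X_-$,
\begin{equation}\label{id}
2J(s,\xi;u)=\ip{\bH_s\xi}{\xi}+\ip{(\bG-\bH_T)X_T}{X_T}+\int_s^T\big(\ip{\Lambda_{\bH}X}{X}+\ip{\bR_{\bH}v}{v}\big)dt .
\end{equation}
\end{lem}
\begin{proof}
Since $\bH X=HX+(K-H)\E[X]$ and $d\E[X]=\E[b]dt$, we have
\begin{equation}\label{dHX}
d(\bH X)=(\dot{\bH}X+\bH b)dt+H\sigma\,dM .
\end{equation}
By (F2),
\[
0=\ip{\bH_s\xi}{\xi}-\ip{\bH_TX_T}{X_T}+\int_s^T\big(\ip{\dot{\bH}X}{X}+2\ip{\bH b}{X}+\ip{H\sigma}{\sigma}\big)dt .
\]
Add this to $2J(s,\xi;u)$. By \eqref{shift}, the integrand becomes
\[
\ip{\bQ_{\bH}X}{X}+2\ip{\bS_{\bH}u}{X}+\ip{\bR_{\bH}u}{u}=\ip{\Lambda_{\bH}X}{X}+\ip{\bR_{\bH}v}{v}.\qedhere
\]
\end{proof}

\begin{lem}\label{verify}
Let $\bP$ solve \eqref{ric} on $[s,T]$, with $\bR_{\bP}\ge\delta I$ a.e.\ for some $\delta>0$. For each $\xi$, exactly one $u\in\mathcal U[s,T]$ satisfies $u=\Gamma_{\bP}X_-$. It is the unique minimizer of $J(s,\xi;\cdot)$, and $\min_u2J(s,\xi;u)=\ip{\bP_s\xi}{\xi}$.
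\end{lem}
\begin{proof}
The gain $\Gamma_{\bP}$ is bounded, after modification on a null set of times. So the closed-loop coefficients $\bA+\bB\Gamma_{\bP}$ and $\cC+\cD\Gamma_{\bP}$ satisfy (H1), and (F1) gives the first claim. With $\bH=\bP$, identity \eqref{id} becomes
\[
2J(s,\xi;u)=\ip{\bP_s\xi}{\xi}+\int_s^T\ip{\bR_{\bP}v}{v}dt .
\]
The integral is nonnegative, and it vanishes exactly when $v=0$.
\end{proof}

\section{Indefinite MF-LQJ problem}

The following is \cite[Theorem 4.1]{WW}, with $H,K$ allowed to be absolutely continuous.

\begin{thm}\label{main}
Let (H1)--(H2) hold, and let some $\bH=(H,K)\in\Phi^2$ satisfy Assumption (S).
\begin{itemize}
\item[(i)] The Riccati equations \eqref{ric} have a unique solution $\bP=(P,\Pi)$, and $\Sigma_0,\Sigma_1\ge\alpha I$ a.e.
\item[(ii)] For every $x\in\R^n$, Problem MF has a unique optimal pair $(X^*,u^*)$. It is determined by \eqref{state} and the feedback
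\[
u^*=-\Sigma_0^{-1}\Xi_0^\top(X^*_--\E[X^*])-\Sigma_1^{-1}\Xi_1^\top\E[X^*],
\]
and the optimal cost is $\frac12\langle\Pi_0x,x\rangle$.
\item[(iii)] The Hamiltonian system \eqref{ham} has the unique solution $(X^*,u^*,Y^*,Z^*,r^*)$, where
\begin{align*}
Y^*&=P(X^*-\E[X^*])+\Pi\,\E[X^*],\\
Z^*&=P(C^0-D^0\Sigma_0^{-1}\Xi_0^\top)(X^*_--\E[X^*])+P(C^1-D^1\Sigma_1^{-1}\Xi_1^\top)\E[X^*],\\
r^*_\theta&=P(E^0_\theta-F^0_\theta\Sigma_0^{-1}\Xi_0^\top)(X^*_--\E[X^*])+P(E^1_\theta-F^1_\theta\Sigma_1^{-1}\Xi_1^\top)\E[X^*].
\end{align*}
\end{itemize}
\end{thm}

\begin{proof}
(i) Choose $\varepsilon>0$ with $\varepsilon\cD^\top\cD\le\frac\alpha2I$ on $[0,T]$, and put
\[
\mathcal O=\{(t,P,\Pi)\in[0,T]\times\mathbb S^n\times\mathbb S^n:\ P>H_t-\varepsilon I\}.
\]
This set is relatively open and contains $(T,\bG)$. On $\mathcal O$, for $t$ outside a fixed null set,
\begin{equation}\label{pos}
\bR_{\bP}=\bR_{\bH}+\cD^\top(P-H)\cD\ge\tfrac\alpha2I .
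\end{equation}
Hence \eqref{ric}, solved for $\dot{\bP}$, satisfies the hypotheses of (F3). Let $\bP$ be its maximal solution. For $s>0$ in the interval of existence and any square-integrable $\mathcal F_s$-measurable $\xi$,
\begin{equation}\label{chain}
\ip{\bH_s\xi}{\xi}\le\min_u2J(s,\xi;u)=\ip{\bP_s\xi}{\xi}\le2J(s,\xi;0)\le c\|\xi\|^2 .
\end{equation}
The first inequality is Lemma \ref{square} together with Assumption (S). The equality is Lemma \ref{verify}, which applies by \eqref{pos}. The last inequality follows from (F1) and (H2), with $c$ independent of $s$ and $\xi$. Taking first $\xi=W_sa$ and then $\xi=a$, for $a\in\R^n$, we obtain
\[
H_s\le P_s\le cI,\qquad K_s\le\Pi_s\le cI .
\]
As $s$ ranges over $[0,T]$, these inequalities define a compact subset of $\mathcal O$. By (F3), $\bP$ exists on $[0,T]$. Since $P\ge H$, the equality in \eqref{pos} gives $\bR_{\bP}\ge\alpha I$.

Any other solution, followed backward from $T$, agrees with $\bP$ until it first leaves $\mathcal O$, and by continuity at that time too. Since the graph of $\bP$ lies in $\mathcal O$, it never leaves. This proves uniqueness.

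\smallskip
(ii) This is Lemma \ref{verify} with $(s,\xi)=(0,x)$, because $\bP_0x=\Pi_0x$.

\smallskip
(iii) Let $(X,u)$ satisfy the state equation, and change the unknowns to
\[
y=Y-\bP X,\qquad z=\zeta-P\sigma,\qquad v=u-\Gamma_{\bP}X_- .
\]
This preserves the integrability requirements. By \eqref{dHX} and \eqref{shift}, the last two lines of \eqref{ham} are equivalent to
\begin{gather*}
dy=-(\bA^\top y+\cC^\top z+\bQ_{\bP}X+\bS_{\bP}u)dt+z\,dM,\qquad y_T=0,\\
\bR_{\bP}u+\bS_{\bP}^\top X_-+\bB^\top y_-+\cD^\top z=0 .
\end{gather*}
Now $\bS_{\bP}^\top=-\bR_{\bP}\Gamma_{\bP}$ by definition, and $\bQ_{\bP}=-\bS_{\bP}\Gamma_{\bP}$ by \eqref{ric}. So these equations read
\begin{equation}\label{zero}
dy=-(\bA^\top y+\cC^\top z+\bS_{\bP}v)dt+z\,dM,\qquad y_T=0,\qquad \bR_{\bP}v=-\bB^\top y_--\cD^\top z .
\end{equation}
They are satisfied by $(y,z,v)=0$. Conversely, in any solution the last equation gives $\|v\|\le c(\|y\|+\|z\|)$ for a.e.\ $t$, so the drift of $y$ obeys a bound of the same form. By (F2), for all $s\in[0,T]$,
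\[
\|y_s\|^2+\int_s^T\|z\|^2dt\le2c\int_s^T\|y\|\big(\|y\|+\|z\|\big)dt\le\int_s^T\Big((2c+2c^2)\|y\|^2+\tfrac12\|z\|^2\Big)dt .
\]
Gronwall's inequality gives $y=0$, and then $z=0$ and $v=0$.

Thus \eqref{ham} holds if and only if $(X,u)$ satisfies the state equation, $u=\Gamma_{\bP}X_-$, $Y=\bP X$ and $\zeta=P(\cC+\cD\Gamma_{\bP})X_-$. By Lemma \ref{verify}, exactly one tuple does so. Its components are those displayed in (ii) and (iii).
\end{proof}

\begin{rmk}
The formulas above are those of \cite{WW}, with left limits written where predictability requires them and with evident misprints corrected. In the second Riccati equation there, $E+E$ and $F+F$ stand for $E+\bar E$ and $F+\bar F$. In the statement of Theorem 4.1 there, $P^{HK}$ and $\tilde X^*$ stand for $P$ and $X^*$.
\end{rmk}

For absolutely continuous shifts, the converse is immediate; compare \cite[Theorem 4.2]{WW}.

\begin{thm}\label{converse}
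Let (H1)--(H2) hold. If \eqref{ric} has a solution $\bP$ with $\Sigma_0,\Sigma_1\ge\alpha I$ a.e.\ for some $\alpha>0$, then $\bH=\bP\in\Phi^2$ satisfies Assumption (S).
\end{thm}
\begin{proof}
We have $\bR_{\bP}\ge\alpha I$, $\Lambda_{\bP}=0$ and $\bP_T=\bG$.
\end{proof}

If the data are continuous in $t$, with the jump coefficients viewed as $L^2(\nu)$-valued functions, then \eqref{ric} shows that this shift is continuously differentiable.

\section{Examples}

The first example, patterned on \cite[Example 5.3]{WW}, has a negative control weight and infinitely many jumps. The second shows that absolutely continuous shifts cover strictly more problems than continuously differentiable ones. In both, $n=m=1$.

\medskip
{\it\textbf{Example 5.1}}: Let $\Theta=(0,1)$ and $\nu(d\theta)=\theta^{-2}d\theta$, and consider
\[
dX=(X+\E[X]+u)dt+\int_\Theta\theta u\,\widetilde N(dt,d\theta),\qquad
J[u]=\frac12\E\Big\{2X_T^2-(\E[X_T])^2-\int_0^Tu^2dt\Big\}.
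\]
The constant pair $\bH=\bG=(2,1)$ gives $\bR_{\bH}=(1,1)$, $\bS_{\bH}=(2,1)$ and $\bQ_{\bH}=(4,4)$. Hence $\Lambda_{\bH}=(0,3)$, and Theorem \ref{main} applies for every $T$. Here $P\equiv2$ and $\dot\Pi+4\Pi-\Pi^2=0$, so
\[
\Pi_t=\frac4{1+3e^{-4(T-t)}},\qquad u^*=-2(X^*_--\E[X^*])-\Pi\,\E[X^*].
\]

{\it\textbf{Example 5.2}}: Let $T=1$, and let $Q$ be the indicator of a closed nowhere dense subset of $[0,1]$ of measure $\frac12$. Take $D=1$ and $R_t=\frac14-\int_t^1Q_s\,ds$, and let all other data vanish. Then $P_t=\Pi_t=\int_t^1Q_s\,ds$ solves \eqref{ric} with $\Sigma_0=\Sigma_1=\frac14$. By Theorem \ref{converse}, the hypothesis of Theorem \ref{main} holds.

Suppose that a continuously differentiable pair $(H,K)$ satisfied Assumption (S). Then $\dot H+Q\ge0$ a.e., so $\dot H\ge0$ on a dense open set and hence everywhere. Thus $H\le H_1\le0$. Since $R_0=-\frac14$, we get $R+H<0$ near $t=0$, a contradiction. So for merely measurable data, the shift in the converse theorem cannot be required to be continuously differentiable.

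\section{Concluding remarks}

Under (H1)--(H2) and Assumption (S) for some shift, the whole theorem follows from the differential \eqref{dHX}. Paired with the state, it gives the identity \eqref{id}, and with it the bounds \eqref{chain} and the optimal feedback. Subtracted from the adjoint equation, it gives the system \eqref{zero}, whose only solution is zero. The martingale representation theorem is never used. Deterministic coefficients are essential, because they make the Riccati equations ordinary differential equations. We make no claim for random coefficients, for which see \cite{Du,DWXZ,WY}.

\begin{thebibliography}{99}\small

\bibitem{ACMZ} M. Ait Rami, X. Chen, J. B. Moore and X. Y. Zhou, Solvability and asymptotic behavior of generalized Riccati equations arising in indefinite stochastic LQ controls, {\it IEEE Trans. Automat. Control} 46 (2001), 428--440.

\bibitem{CLZ} S. Chen, X. Li and X. Y. Zhou, Stochastic linear quadratic regulators with indefinite control weight costs, {\it SIAM J. Control Optim.} 36 (1998), 1685--1702.

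\bibitem{DWXZ} K. Ding, J. Wen, J. Xiong and X. Zhang, Stochastic Riccati equations with jumps for indefinite linear-quadratic control: a stochastic value-flow approach, arXiv:2605.13204.

\bibitem{DFHM} V. Dragan, G. Freiling, A. Hochhaus and T. Morozan, A class of nonlinear differential equations on the space of symmetric matrices, {\it Electron. J. Differential Equations} 2004, No. 96, 1--48.

\bibitem{Drissi} F. Drissi, Solvability of differential Riccati equations and applications to algorithmic trading with signals, arXiv:2202.07478.

\bibitem{Du} K. Du, Solvability conditions for indefinite linear quadratic optimal stochastic control problems and associated stochastic Riccati equations, arXiv:1402.1483.

\bibitem{GWW} Z. Guo, G. Wang and S. Wang, Conditional mean-field type linear quadratic optimal control problem for regime-switching diffusions with indefinite coefficients, arXiv:2611.24454.

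\bibitem{Hale} J. K. Hale, {\it Ordinary Differential Equations}, 2nd ed., Krieger, 1980.

\bibitem{HY} J. Huang and Z. Yu, Solvability of indefinite stochastic Riccati equations and linear quadratic optimal control problems, {\it Systems Control Lett.} 68 (2014), 68--75.

\bibitem{Kalman} R. E. Kalman, Contributions to the theory of optimal control, {\it Bol. Soc. Mat. Mexicana} 5 (1960), 102--119.

\bibitem{LLY} N. Li, X. Li and Z. Yu, Indefinite mean-field type linear-quadratic stochastic optimal control problems, {\it Automatica} 122 (2020), 109267; arXiv:2003.08090.

\bibitem{LWZ} N. Li, Y. Wei and H. Zheng, Indefinite stochastic linear-quadratic optimal control problem for a Markov regime-switching model, arXiv:2608.10597.

\bibitem{Situ} R. Situ, {\it Theory of Stochastic Differential Equations with Jumps and Applications}, Springer, 2005.

\bibitem{Sun} J. Sun, Mean-field stochastic linear quadratic optimal control problems: open-loop solvabilities, {\it ESAIM Control Optim. Calc. Var.} 23 (2017), 1099--1127.

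\bibitem{SunGame} J. Sun, Two-person zero-sum stochastic linear-quadratic differential games, arXiv:2005.11701.

\bibitem{TM} M. Tang and Q. Meng, Linear-quadratic optimal control problems for mean-field stochastic differential equations with jumps, arXiv:1610.03193.

\bibitem{WW} G. Wang and W. Wang, Indefinite linear-quadratic optimal control of mean-field stochastic differential equation with jump diffusion: an equivalent cost functional method, arXiv:2111.08854; {\it IEEE Trans. Automat. Control} 69 (2024), 7449--7462. All statement numbers and comments refer to the arXiv version.

\bibitem{WY} Q. Wei and J. Yong, Mean-field stochastic linear-quadratic control problems with random coefficients: an operator-theoretic Lyapunov-Riccati framework, arXiv:2612.20399.

\bibitem{Yong} J. Yong, Linear-quadratic optimal control problems for mean-field stochastic differential equations, {\it SIAM J. Control Optim.} 51 (2013), 2809--2838.

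\bibitem{YZ} J. Yong and X. Y. Zhou, {\it Stochastic Controls: Hamiltonian Systems and HJB Equations}, Springer, 1999.

\bibitem{Yu} Z. Yu, Equivalent cost functionals and stochastic linear quadratic optimal control problems, {\it ESAIM Control Optim. Calc. Var.} 19 (2013), 78--90.

\end{thebibliography}
\end{document}
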